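# When is the non-parametric covariance estimate for the Poisson-log normal model biased downwards?

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance function of the random effects in a spatial Poisson-log normal model can be estimated by the logarithm of a ratio of empirical moments. Simulations have suggested that this estimate is biased downwards. We prove this for counts without covariates on large subsets of the square lattice with relatively small boundary, when the correlation function is non-negative, summable and positive at the lags used. The required size depends neither on the variance of the field nor on the mean count. Since the estimate can equal $-\infty$, its bias is measured through a small exponential moment.

For the limit of the estimate as the counts become large, we obtain inequalities for the ordinary bias that hold for every sample size. With non-negative correlations, these cover periodic designs, the variance on rectangular grids, and all lags on an equally spaced transect if the correlation is non-increasing. Examples show that negative correlations, edge effects and clustered designs can each reverse the sign.

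**Keywords:** bias; Gaussian comparison inequality; geostatistics; integral constraint; non-parametric covariance estimate; Poisson-log normal distribution; spatial statistics.

## 1 Introduction

In a spatial generalized linear mixed model with logarithmic link, the covariance of the unobserved Gaussian field is an explicit function of the first two moments of the data. Following Aitchison and Ho (1989) and Møller *et al.* (1998), Christensen *et al.* (2000, Section 4) turned this relation into a non-parametric estimate $\hat C$. They found a downward bias in simulations on a $21\times21$ grid, and again for the model fitted to the Rongelap data. We ask whether the model forces this sign.

Negative bias is familiar for the ordinary sample covariance with an estimated mean (Cressie, 1993; Percival, 1993). For ratio estimates it is called the integral constraint in cosmology. The closest earlier analysis known to us is that of Hui and Gaztañaga (1999), who expand the ratio in the fluctuations of its numerator and denominator.

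Such expansions do not settle the question, because they involve moments which grow exponentially with the variance $\sigma^2$. Even the law of large numbers fails for $n$ independent log normal variables once $\sigma^2$ exceeds a multiple of $\log n$ (Derrida, 1981; Ben Arous *et al.*, 2005). We know of no earlier result on the sign of the bias of $\hat C$ that holds for all $\sigma$.

Our answer has three parts.

(I) On large lattice designs with small boundary and no covariates, the bias is negative simultaneously for all variances and intercepts. The correlations must be non-negative, summable and positive at the lags used.

(II) The size condition is unnecessary on periodic designs. In the limit of large counts, it is also unnecessary for the variance on rectangular grids, and on equally spaced transects with non-increasing correlation. The correlations are again non-negative.

(III) The sign is not universal. With exponential correlation and a clustered design, the large-count limit can overestimate the covariance by almost $\sigma^2$, and a large variance by almost 50%. Both constants are best possible.

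Section 2 defines the estimate and its bias. The results in (I) and (II) are stated in Section 3, and the examples in (III) in Section 4. Section 5 discusses what remains open. Proofs are given in the Appendix.

## 2 The model and the estimate

### 2.1 Setup

Let $W$ be a set of $n$ sites, called the design. Let $S$ be a stationary Gaussian field with mean 0 and covariance function $C=\sigma^2\rho$, where $\sigma>0$ and $\rho(0)=1$. Isotropy is not required. Given $S$, the counts $Y_x$, $x\in W$, are independent and Poisson distributed with means $\exp(\beta_0+S_x)$.

For a set $U$ of lag vectors, put $\mathcal P=\{(x,y)\in W^2: y-x\in U\}$ and assume that $\mathcal P\ne\emptyset$. The estimate is

$$
\hat C_U=\log\frac{|\mathcal P|^{-1}\sum_{(x,y)\in\mathcal P}Y_xY_y}{\left(n^{-1}\sum_{x\in W}Y_x\right)^2}. \tag{1}
$$

Here $Y_xY_y$ is read as $Y_x(Y_x-1)$ if $x=y$, and $\hat C_U=-\infty$ if the numerator vanishes. When $U$ is an annulus, (1) is formula (16) of Christensen *et al.* (2000) without covariates. When $U=\{0\}$, it is their variance estimate $\hat\sigma^2$. The quantity estimated is

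$$
C_U=\log\Big(|\mathcal P|^{-1}\sum_{(x,y)\in\mathcal P}e^{C(y-x)}\Big),
$$

which is simply the common value of $C$ on $U$ when there is one.

### 2.2 Two measures of bias

Put $\Lambda_x=\exp(S_x-\sigma^2/2)$. Let $\tilde C_U$ be (1) with $\Lambda$ in place of $Y$, using $\Lambda_x^2$ when $x=y$. This is the limit in probability of $\hat C_U$ as $\beta_0\to\infty$. Its bias is

$$
b=\mathrm E\,\tilde C_U-C_U .
$$

The mean of $\hat C_U$ itself is $-\infty$, which is uninformative. For the counts we therefore use

$$
b_\theta=\theta^{-1}\log \mathrm E\exp\{\theta(\hat C_U-C_U)\},\qquad 0<\theta\le1 .
$$

This is finite. The inequality $b_\theta\le0$ is stronger than an inequality for the mean, and it gives $\mathrm P(\hat C_U\ge C_U+t)\le e^{-\theta t}$.

Given $S$ and the total count $N\ge1$, the counts are multinomial, so $\exp\hat C_U$ has conditional mean $(1-1/N)\exp\tilde C_U$. Jensen's inequality then gives

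$$
\mathrm E\exp(\theta\hat C_U)\le \mathrm E\exp(\theta\tilde C_U),\qquad 0<\theta\le1. \tag{2}
$$

Conversely, Fatou's lemma and Jensen's inequality give $\liminf_{\beta_0\to\infty}b_\theta\ge b$. An example with $b>0$ therefore has $b_\theta>0$ when the mean count is large.

Our bounds are expressed in terms of

$$
D=-\mathrm E\log\Big(n^{-1}\sum_{x\in W}\Lambda_x\Big),
$$

the downward bias of the logarithm of the average intensity. Jensen's inequality gives $0\le D\le\sigma^2/2$. If $\rho\ge0$, then $D\ge\sigma^2/(2n)$ by Lemma 1 in the Appendix.

## 3 The sign of the bias

### 3.1 Large lattice designs

Suppose that $\rho$ is non-negative and summable on $\mathbb Z^2$, and positive on a finite set $U\subset\mathbb Z^2$. Put

$$
\eta=\frac{\min_{u\in U}\rho(u)}{|U|\sum_x\rho(x)} . \tag{3}
$$

If $\rho(x+y)\ge\rho(x)\rho(y)$ for all $x,y$, one may instead take $\eta=\min_{u\in U}\rho(u)$. In either case $0<\eta\le1$.

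**Theorem 1.** *For such $\rho$ and $U$, there is an integer $M$, depending only on $\rho$ and $U$, with the following property. Suppose that a finite design $W\subset\mathbb Z^2$ satisfies*

$$
\big|W+\{-M,\dots,M\}^2\big|\le(1+1/M)\,|W|. \tag{4}
$$

*Then for every $\sigma>0$, every $\beta_0\in\mathbb R$ and every $0<\theta\le\eta/28$,*

$$
b\le-\eta D<0\qquad\text{and}\qquad b_\theta\le-\eta D/2<0. \tag{5}
$$

Condition (4) holds for rectangles whose sides are both large and for large discs, even with a sufficiently small fraction of the sites missing.

The theorem covers all the correlation functions $\rho(x)=\exp\{-(\|x\|/\alpha)^\delta\}$, $0<\delta\le2$, considered by Christensen *et al.* (2000). For $\delta\le1$, which includes the exponential model, the larger value of $\eta$ applies.

### 3.2 Designs of any size

Call a design *periodic* if $W$ is a finite abelian group and the covariance of $S_x$ and $S_y$ depends only on $y-x$. A rectangular grid wrapped on a torus is the main example.

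**Proposition 1.** *On a periodic design the following hold for every $\sigma$ and $\beta_0$.*

1. *For every $\rho$ and $U$, we have $b\le-\min_xC(x)$. In particular, $b\le0$ if $\rho\ge0$.*
2. *If $\rho\ge0$ and $\rho>0$ on $U$, then (5) holds for $0<\theta\le\eta/28$, with the sum in (3) taken over $W$.*
3. *For every $\rho$, we have $\mathrm E\exp\hat\sigma^2\le\exp(\sigma^2-2D)$.*

By part 3, $\hat\sigma^2-\log(1/a)$ is a lower confidence limit for $\sigma^2$ with coverage at least $1-a$. On a periodic design it requires no knowledge of the correlation function.

Two exact results hold for designs with edges.

**Proposition 2.** *We have $b\le0$, for every $\sigma$ and every size of the design, in each of the following cases.*

1. *The sites are equally spaced on a line, $\rho$ is a non-negative and non-increasing function of distance, and $U=\{u\}$ or $U=\{u,-u\}$ for any lag $u$ occurring in the design.*
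2. *The sites form a rectangular grid in the plane, $\rho\ge0$, and $U=\{0\}$.*

## 4 Examples of upward bias

### 4.1 Negative correlations

On any design, $\tilde C_U\ge-4\max_x|S_x|$, and the mean of this lower bound is proportional to $\sigma$. If $U=\{u\}$ and $\rho(u)<0$, then $C_U=-\sigma^2|\rho(u)|$. Hence $b>0$ for large $\sigma$.

Together with Proposition 1 this gives a characterization. On a periodic design, $b\le0$ at all lags and for all $\sigma$ if and only if $\rho\ge0$.

### 4.2 The longest lag in a square

Let $W$ be a fine regular grid on $[0,1]^2$ which includes the corners. Let $U$ consist of the four vectors $(\pm1,\pm1)$, and take

$$
\rho(x)=\cos^2(ax_1)\cos^2(ax_2),\qquad a=1.4 .
$$

Let $v$ be the variance of the average of $S/\sigma$ over $W$, and $v_c$ the variance of its average over the four corners. Formulas (7) and (8) in the Appendix give

$$
b=\sigma^2(v-2v_c)+o(\sigma^2),\qquad\sigma\to0 .
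$$

Since $\cos^2t=(1+\cos2t)/2$, we have $8v_c=2(1+\cos^2a)^2=2.117\ldots$. As the grid is refined, $4v\to(1+a^{-2}\sin^2a)^2=2.236\ldots$. Thus $b>0$ on a sufficiently fine grid when $\sigma$ is small.

By continuity, this persists if $\rho$ is multiplied by a Gaussian correlation function of very long range, which makes it summable. Condition (4) therefore cannot simply be dropped. Nor does Proposition 2(2) extend to all lags.

### 4.3 Clustered designs

**Proposition 3.** *For every design and correlation function, $b\le\sigma^2$. If $U=\{0\}$, then $b\le\sigma^2/2$. Both constants are best possible for the exponential correlation function in the plane:*

1. *If $U$ is a bounded annulus with positive inner radius, the supremum of $b$ over designs is $\sigma^2$, for every $\sigma$.*
2. *If $U=\{0\}$, the supremum of $b/\sigma^2$ over designs tends to $1/2$ as $\sigma\to\infty$.*

The extremal designs have most of their sites in one tight cluster. The cluster dominates the denominator of (1), while a scattered minority of sites supplies the numerator.

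## 5 Discussion

The bias is a difference of two Jensen gaps, one from the numerator of (1) and one from the denominator. Non-negative correlations make the numerator more variable than it would be if its two factors came from independent fields. Translating those independent fields and averaging reduces the variability further, and produces a product of two sample means. The design matters through how well it accommodates the translations.

The constant $M$ in Theorem 1 is explicit but large. For the $21\times21$ grid of Christensen *et al.* (2000), we have proved $b\le0$ for the variance but not for positive lags. We do not know whether $b\le0$ at every lag on every rectangle for the exponential model.

We make no claim about $b_1$ at positive lags. The results for $b_\theta$ use the absence of covariates through (2). Those for $b$ are unchanged by known covariate effects, which cancel from $\tilde C_U$.

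## Appendix: proofs

### A.1 Gaussian inequalities

Let $X$ be a centred Gaussian vector with covariance matrix $K$, and let $w$ be a probability vector. Put

$$
Z=\sum_iw_i\exp(X_i-K_{ii}/2),\qquad D_w(K)=-\mathrm E\log Z. \tag{6}
$$

Then $\mathrm EZ=1$, and $D_w(K)$ is non-negative and convex in $w$. We write $D_V(K)$ when $w$ is uniform on $V$. We also write $\langle p,q\rangle_K=p^{\mathrm T}Kq$ and $\|p\|_K^2=\langle p,p\rangle_K$, omitting the subscript when $K=C$.

Let $Z_1$ be the average of $\Lambda$ over $W$. Let $Z_2$ be (6) for the vector $(S_x+S_y)_{(x,y)\in\mathcal P}$, with weights $w(x,y)\propto e^{C(y-x)}$. Put $D_2=-\mathrm E\log Z_2$. Then

$$
\tilde C_U-C_U=\log Z_2-2\log Z_1,\qquad b=2D-D_2. \tag{7}
$$

For a probability vector $p$ on $\mathcal P$ with marginals $p_1,p_2$, the variance of $\sum p(x,y)(S_x+S_y)$ is $\|p_1+p_2\|^2$.

The first lemma is the interpolation argument of Kahane (1985). As in Guerra and Toninelli (2002), only the sign of a quadratic form is needed.

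**Lemma 1.** *If $\|p\|_K^2\ge\|p\|_{K'}^2+2c$ for every probability vector $p$, then $D_w(K)\ge D_w(K')+c$.*

*Proof.* Put $K_t=tK+(1-t)K'$. Let $p_t$ be the random probability vector proportional to the summands of (6) for covariance $K_t$. In the Gaussian interpolation formula, the diagonal terms cancel against the derivative of the normalization. What remains is

$$
\frac{d}{dt}D_w(K_t)=\frac12\,\mathrm E\,p_t^{\mathrm T}(K-K')p_t. \tag{8}
$$

Integrating over $[0,1]$ proves the lemma. $\square$

The next lemma combines this with averaging over random maps. Averaging over translations is a standard device for stationary fields, used for example by Fernique (1975). We write $\phi p$ for the image of $p$ under a map $\phi$.

**Lemma 2.** *Let $K$ be a covariance matrix on a finite set $V$, and let $\phi,\phi':\mathcal P\to V$ be random maps. Suppose that $(\phi(i),\phi'(i))$ is uniform on $V^2$ when $i$ is drawn from $w$ independently of the maps. Suppose also that*

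$$
\|p_1+p_2\|^2\ge\|\phi p\|_K^2+\|\phi'p\|_K^2+2c
$$

*for every realization of the maps and every probability vector $p$ on $\mathcal P$. Then $D_2\ge2D_V(K)+c$.*

*Proof.* Let $\Lambda',\Lambda''$ be independent log normal vectors with mean 1, whose logarithms have covariance $K$. For each realization of the maps, Lemma 1 gives

$$
D_2-c\ge-\mathrm E\log\sum_iw_i\Lambda'_{\phi(i)}\Lambda''_{\phi'(i)} .
$$

Average over the maps and use convexity of $-\log$. The averaged sum is the product of the averages of $\Lambda'$ and $\Lambda''$ over $V$. $\square$

We also use the following theorem of Chen (2023). If $G$ is a convex function of a finite-dimensional Gaussian vector and has all exponential moments, then

$$
\Phi(\lambda)=\lambda^{-1}\log\mathrm E\,e^{\lambda G},\qquad\Phi(0)=\mathrm EG,
$$

is convex on $\mathbb R$.

Apply it to $G=\log Z$, for which $\Phi(0)=-D_w(K)$ and $\Phi(1)=0$. The function $\Phi$ lies below the line through these two points on $[0,1]$, and above it for $\lambda<0$. Hence

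$$
\log\mathrm EZ^\lambda\le\lambda(\lambda-1)D_w(K)\quad(\lambda\le1),\qquad \operatorname{Var}\log Z\le2D_w(K). \tag{9}
$$

The second inequality follows by expanding the first at $\lambda=0$. Berger *et al.* (2026, Section 3) use the same convexity in a similar way to control negative moments.

### A.2 Two consequences for the estimate

With $\eta$ as in Section 3.1, every probability vector $p$ on $\mathcal P$ satisfies

$$
\|p_1+p_2\|^2\ge(1+\eta)\left(\|p_1\|^2+\|p_2\|^2\right). \tag{10}
$$

To see this, put $R=\sum_x\rho(x)$. Since $C\ge0$ and both $p_1(x)$ and $p_2(y)$ are at least $p(x,y)$,

$$
\langle p_1,p_2\rangle\ge\sigma^2\min_{U}\rho\,\sum p(x,y)^2 .
$$

The row sums of $C$ are at most $\sigma^2R$, and each value $p_j(x)$ is a sum of at most $|U|$ values of $p$. So for $j=1,2$,

$$
\|p_j\|^2\le\sigma^2R\sum p_j(x)^2\le\sigma^2R\,|U|\sum p(x,y)^2 .
$$

Thus $\langle p_1,p_2\rangle\ge\eta\|p_j\|^2$, which proves (10) for the value (3).

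For the alternative value of $\eta$, take pairs $(x,y)$ and $(x',y')$ in $\mathcal P$. Then $C(x-y')\ge\eta C(x-x')$ and $C(y-x')\ge\eta C(y-y')$. Summing against $p\otimes p$ gives (10).

Next, to obtain (5) it suffices to prove

$$
D_2\ge(2+\eta)D. \tag{11}
$$

The bound on $b$ follows from (7). For $b_\theta$, combine (2), the Cauchy–Schwarz inequality and (9):

$$
b_\theta\le\frac1{2\theta}\left(\log\mathrm EZ_2^{2\theta}+\log\mathrm EZ_1^{-4\theta}\right)\le-(1-2\theta)D_2+2(1+4\theta)D\le(14\theta-\eta)D .
$$

This is at most $-\eta D/2$ when $\theta\le\eta/28$.

### A.3 Periodic designs

**Lemma 3.** *Let $X$ be a centred stationary Gaussian field with covariance $K$ on a finite abelian group $T$.*

1. *For $\lambda\ge1$, we have $D_T(\lambda K)\ge\lambda D_T(K)$.*
2. *We have $\mathrm E\big(e^{X_0}\big/|T|^{-1}\sum_xe^{X_x}\big)^2\le\exp\{K(0)-2D_T(K)\}$.*
3. *If $K\ge0$ and a non-empty set $V\subset T$ omits at most a fraction $\epsilon$ of the sites, then $(1-9\sqrt\epsilon)D_V(K)\le D_T(K)$.*

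*Proof.* For $t>0$, put

$$
L=\log\Big(|T|^{-1}\sum_xe^{tX_x}\Big),\qquad F(t)=\mathrm EL,\qquad H=tX_0-L .
$$

The variable $H$ is a concave Lipschitz function of $X$. By Chen's theorem applied to $-H$, the function $\Psi(a)=a^{-1}\log\mathrm Ee^{aH}$ is concave. By stationarity,

$$
\Psi(0)=-F(t),\qquad\Psi(1)=0,\qquad\Psi'(1)=\mathrm E(He^H)=tF'(t)-F(t).
$$

Concavity gives $\Psi'(1)\le\Psi(1)-\Psi(0)$, that is, $tF'(t)\le2F(t)$. So $F(t)/t^2$ is non-increasing. Since $D_T(t^2K)=t^2K(0)/2-F(t)$, part 1 follows.

At $t=1$, concavity also gives $\Psi(2)\le2\Psi(1)-\Psi(0)=F(1)$. This is part 2.

For part 3, write $d=D_V(K)$. We may assume that the omitted fraction is exactly $\epsilon<1/81$ and that $D_T(K)\le d$. Let $Z_T$ and $Z_V$ be the averages of $\xi_x=\exp\{X_x-K(0)/2\}$ over $T$ and $V$. Then

$$
d-D_T(K)=\mathrm E\log(Z_T/Z_V),
$$

and we must bound this by $9\sqrt\epsilon\,d$.

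*The case $d\le1$.* Weighting the law of $X$ by $\xi_x$ adds the non-negative function $K(\cdot-x)$ to $X$. Hence $\mathrm E(\xi_x/Z_V)\le\mathrm E(1/Z_V)\le e^{2d}$ by (9). It follows that

$$
\mathrm E\log(Z_T/Z_V)\le\mathrm E(Z_T/Z_V)-1\le\epsilon(e^{2d}-1)\le7\epsilon d .
$$

*The case $d>1$.* Put $q=(1-\epsilon)Z_V/Z_T\in(0,1]$ and $Q=-\log q$, so that $Q\ge\log(Z_T/Z_V)$. Stationarity gives $\mathrm E(1-q)=\epsilon$. Therefore $\mathrm P(q<1/2)\le2\epsilon$, and $Q$ has a median in $[0,\log2]$.

By (9), the standard deviation of $Q$ is at most $2\sqrt{2d}$. A median lies within one standard deviation of the mean, so $(\mathrm EQ^2)^{1/2}\le\log2+4\sqrt d$. Also $Q\le2(1-q)$ when $q\ge1/2$. The Cauchy–Schwarz inequality on the event $q<1/2$ now gives

$$
\mathrm EQ\le2\epsilon+\sqrt{2\epsilon}\,\big(\log2+4\sqrt d\big)\le9\sqrt\epsilon\,d. \qquad\square
$$

*Proof of Proposition 1.* Take $\phi(x,y)=x+z$ and $\phi'(x,y)=y+z'$, with $z,z'$ independent and uniform on $W$. Translations preserve $\|\cdot\|$.

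Since $\langle p_1,p_2\rangle\ge\min C$, Lemma 2 gives $D_2\ge2D+\min C$. This proves part 1.

For part 2, inequality (10) allows us to use Lemma 2 with $K=(1+\eta)C$. Lemma 3(1) then gives $D_2\ge2(1+\eta)D$, and hence (11).

Part 3 follows from (2), stationarity and Lemma 3(2). $\square$

### A.4 Proof of Theorem 1

We compare both the numerator and the denominator with the same periodic design.

*Step 1: the periodic design.* Choose an integer $g\ge1$ such that

$$
\tau=\sum_{\|x\|_\infty>g}\rho(x)\le\eta/16,
$$

and an integer $M\ge5g(72/\eta)^2$. Let $m$ be the integer part of $|W+\{-M,\dots,M\}^2|/M^2$. Put

$$
T=\mathbb Z_m\times\mathbb Z_{M+g}^2,
$$

a union of $m$ tori. Define a stationary covariance $K$ on $T$ to be zero between different tori, and within each torus by

$$
K(x)=\sum_{k\in\mathbb Z^2}C\big(x+(M+g)k\big).
$$

It is positive semi-definite, since its eigenvalues are values of the non-negative Fourier series of $C$.

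For each offset $z\in\{0,\dots,M-1\}^2$, tile $\mathbb Z^2$ by $M\times M$ boxes with that offset. At most $m$ boxes meet $W$. Translating each into its own torus defines an injection $\iota_z:W\to T$. Let $W_z$ be what remains of $W$ after deleting the last $g$ rows and columns of every box.

*Step 2: comparison of quadratic forms.* For probability vectors $p$ we have

$$
\|\iota_zp\|_K^2\le(1+\tau)\|p\|^2\qquad\text{if }p\text{ is supported on }W, \tag{12}
$$

$$
\|p\|^2\le(1+\tau)\|\iota_zp\|_K^2\qquad\text{if }p\text{ is supported on }W_z. \tag{13}
$$

For (12), the terms with $k\ne0$ in $K$ involve only lags with maximum norm greater than $g$. They form a symmetric non-negative matrix with row sums at most $\sigma^2\tau$. Their contribution is thus at most $\sigma^2\tau\sum p(x)^2\le\tau\|p\|^2$. The terms with $k=0$ contribute at most $\|p\|^2$.

For (13), we have $C\le K$ within a box. Sites of $W_z$ in different boxes are more than $g$ apart in maximum norm. They contribute at most $\sigma^2\tau\sum p(x)^2\le\tau\|\iota_zp\|_K^2$.

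*Step 3: the numerator.* Put $K'=(1+\tau)K$ and $\lambda=(1+\eta)/(1+\tau)^2\ge1$. Fix one offset and write $\iota$ for its injection. By (10) and (12),

$$
\|p_1+p_2\|^2\ge\|\iota p_1\|^2_{\lambda K'}+\|\iota p_2\|^2_{\lambda K'} .
$$

Apply Lemma 2 to the maps $(x,y)\mapsto\iota x+\zeta$ and $(x,y)\mapsto\iota y+\zeta'$, with $\zeta,\zeta'$ independent and uniform on $T$. Together with Lemma 3(1), this gives

$$
D_2\ge2D_T(\lambda K')\ge2\lambda D_T(K'). \tag{14}
$$

*Step 4: the denominator.* Each site of $W$ belongs to $W_z$ for exactly $(M-g)^2$ offsets. The uniform distribution on $W$ is therefore a mixture of the uniform distributions on the sets $W_z$. By convexity in the weights, (13) and Lemma 1,

$$
D\le\max_zD_{W_z}(C)\le\max_zD_{\iota_zW_z}(K').
$$

Condition (4) gives $|W|\ge mM^2(1-1/M)$, and at most $2gMm$ sites are deleted. Hence

$$
\frac{|W_z|}{|T|}\ge\Big(1-\frac{3g}M\Big)\frac{M^2}{(M+g)^2}\ge1-\frac{5g}M .
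$$

By the choice of $M$, we have $9\sqrt{5g/M}\le\eta/8$. Lemma 3(3) now yields

$$
D_T(K')\ge(1-\eta/8)D. \tag{15}
$$

*Step 5: conclusion.* Since $\lambda\ge(1+\eta)(1-\eta/8)$ and $\eta\le1$, inequalities (14) and (15) give

$$
D_2\ge2(1+\eta)(1-\eta/4)D\ge(2+\eta)D .
$$

This is (11). No constant depends on $\sigma$ or $\beta_0$. $\square$

### A.5 Proof of Proposition 2

*Part 1.* The two choices of $U$ give the same estimate. Take $W=\{1,\dots,n\}$ and $U=\{u\}$ with $u\ge0$. Index the pairs by their first point $x\in\{1,\dots,n-u\}$.

Write $d=|x-x'|$. Since $C(|d-u|)\ge C(d+u)$,

$$
\|p_1+p_2\|^2\ge2\sum_{x,x'}p(x)p(x')\{C(d)+C(d+u)\}. \tag{16}
$$

Let $\phi$ and $\phi'$ be independent uniform cyclic shifts modulo $n$. By Lemma 2, it is enough to bound $\|\phi p\|^2$ by half the right side of (16).

A cyclic shift splits the indices into a left block $A$ and a right block $B$, and preserves distances within each. The terms within blocks contribute at most $\sum p(x)p(x')C(d)$.

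For $x\in A$ and $y\in B$, the distance after shifting is $u+1+i+j$, where $i=x-1$ and $j=n-u-y$ are non-negative. It remains to prove

$$
2\sum_{x\in A,\,y\in B}p(x)p(y)\,C(u+1+i+j)\le\sum_{x,x'}p(x)p(x')\,C(d+u). \tag{17}
$$

Both sides are linear in $C$. On $\{0,\dots,n-1\}$, the function $C$ is a non-negative combination of indicators of intervals $[0,r]$, so we may take it to be such an indicator.

Let $A_r=\{x\in A:i\le r-u-1\}$ and $B_r=\{y\in B:j\le r-u-1\}$. The left side of (17) is at most

$$
2p(A_r)p(B_r)\le p(A_r)^2+p(B_r)^2 .
$$

Any two points of $A_r$ satisfy $d+u\le r$, and the same is true of $B_r$. These sets are disjoint, so (17) follows.

*Part 2.* For an $n_1\times n_2$ grid, index the pairs by $x\in W$. Then $w$ is uniform and $\|p_1+p_2\|^2=4\|p\|^2$. Take

$$
\phi(x)=(x_1+z_1 \bmod n_1,\;x_2),\qquad\phi'(x)=(x_1,\;x_2+z_2\bmod n_2),
$$

with $z_1,z_2$ independent and uniform. For uniform $x$, the pair $(\phi(x),\phi'(x))$ is uniform on $W^2$.

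Each map cuts the grid into at most two blocks and translates each of them. Let $p'$ and $p''$ be the restrictions of $p$ to the blocks of $\phi$. Stationarity and $C\ge0$ give

$$
\|\phi p\|^2\le2\|p'\|^2+2\|p''\|^2\le2\|p\|^2 .
$$

The same holds for $\phi'$, and Lemma 2 gives $D_2\ge2D$. $\square$

### A.6 Proof of Proposition 3

Since $D\le\sigma^2/2$ and $D_2\ge0$, formula (7) gives $b\le\sigma^2$. For $U=\{0\}$, Lemma 1 gives $D_2=D_W(4C)\ge D$, so $b\le\sigma^2/2$.

For sharpness, take a cluster of sites together with $m$ isolated pairs. The pairs have a fixed non-zero lag, which in part 1 is chosen in $U$. Shrink the cluster to a point, and move the cluster and the pairs arbitrarily far from each other. The quantities (6) are continuous in the covariance matrix, so we may treat the cluster as having a single value $S_0$ and the groups as independent.

Now let $m\to\infty$, with the fraction of sites in isolated pairs tending to $\epsilon\in(0,1)$. By the law of large numbers,

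$$
Z_1\to(1-\epsilon)\Lambda_0+\epsilon
$$

in probability. The logarithms of $Z_1$ and $Z_2$ are bounded in $L^2$, because each lies between an average of Gaussian variables and the corresponding $Z_j$. Their expectations therefore converge along with the variables.

In part 1, only the isolated pairs enter the numerator, so $Z_2\to1$ and $D_2\to0$. Letting $\epsilon\to0$ gives $D\to\sigma^2/2$, and hence $b\to\sigma^2$.

In part 2, take $\epsilon=e^{-\sigma^2/2}$. The limit of $Z_2$ is at least $\epsilon$, and the limit of $Z_1$ is at most $\epsilon(e^{S_0}+1)$. In the limit,

$$
D_2\le\sigma^2/2,\qquad D\ge\sigma^2/2-\sigma-\log2 .
$$

Thus $b\ge\sigma^2/2-2\sigma-2\log2$ in the limit. Dividing by $\sigma^2$ and letting $\sigma\to\infty$ completes the proof. $\square$
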